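# Sequential Maximization under Moderate Transitivity: One Interview is Still Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Falahatgar, Orlitsky and Pichapati (2020) showed how to select an $\epsilon$-maximum of $n$ randomly ordered candidates from $\mathcal O(\frac n{\epsilon^2}\log\frac1\delta)$ noisy comparisons, while retaining a single candidate and without knowing $n$. Their theorem assumes strong stochastic transitivity. We show that *moderate* stochastic transitivity suffices.

Under this weaker assumption our algorithm has optimal expected comparison complexity for all $n$, $\epsilon$ and $\delta$. We also determine, up to constant factors, the optimal high-probability complexity. With $L=\ln\frac1\delta$, it is

$$\Theta\left(\Big(n+\min\Big\{n,\frac{L}{\ln 2L}\Big\}^{3}\Big)\frac{L}{\epsilon^2}\right).$$

The linear bound therefore persists down to $\delta=\exp(-\Theta(n^{1/3}\log n))$, and no further.

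## 1. Introduction

An employer meets applicants one at a time and keeps one of them, the *anchor*, on hold. Each new applicant competes with the anchor on a series of tasks, after which one of the two leaves for good. The employer wants to end with an applicant whom nobody beats by much, while assigning few tasks.

This is possible only if the outcomes are transitive in some sense. The usual assumption, *strong stochastic transitivity* (SST), says that a candidate's advantage can only grow as the opponent gets weaker. It can fail when performances are correlated. An applicant may always narrowly beat a colleague with the same training, and yet often lose to a weaker applicant with different skills. Jointly Gaussian performances can violate SST in this way, but they always satisfy *moderate stochastic transitivity* (MST) (Halff, 1976).

When all candidates remain available, the role of transitivity is well understood. Linearly many comparisons suffice under SST (Falahatgar et al., 2017) and under MST, whereas weak stochastic transitivity alone requires $\Omega(n^2)$ (Falahatgar et al., 2018, where MST is called medium transitivity). The linear algorithms know $n$ and recall candidates.

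Falahatgar et al. (2020) removed both requirements for random arrivals, first for traditional bandits and then, in their Theorem 18, for dueling bandits under SST. They proposed extensions to more general settings as future work. For traditional bandits, Jin et al. (2021) later obtained optimal expected complexity for every arrival order, by storing a numerical estimate of the anchor's value. Assadi & Wang (2020) handled noisy comparisons in any order with one stored element, when every pair is separated by a known gap. To our knowledge, no linear sequential algorithm was known under MST.

We extend Theorem 18 of Falahatgar et al. (2020) to MST and determine the cost of the extension.

### 1.1. Dueling bandits sequential maximization

There are $n\ge2$ candidates. Candidate $x$ wins a comparison against $y$ with probability $\frac12+\tilde p_{x,y}$, independently of all other comparisons, where $\tilde p_{x,y}=-\tilde p_{y,x}$. Candidate $r$ is an *$\epsilon$-maximum* if $\tilde p_{x,r}\le\epsilon$ for all $x$. Throughout, $\epsilon,\delta\in(0,1/4)$.

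We use the protocol of Falahatgar et al. (2020). The candidates arrive in a uniformly random order $c_0,c_1,\dots,c_{n-1}$, and $c_0$ is the first anchor. In *interview* $t\ge1$, the algorithm compares $c_t$ with the anchor as often as it likes and then permanently discards one of them. The final anchor is the output. An algorithm that is not given $n$ is *$n$-agnostic*.

The model satisfies MST if there is an ordering $\succ$ such that $\tilde p_{x,y}\ge0$ whenever $x\succ y$, and

$$\tilde p_{x,z}\ge\min(\tilde p_{x,y},\tilde p_{y,z})\qquad\text{whenever }x\succ y\succ z.$$

SST is the stronger condition with $\max$ in place of $\min$. We write

$$L=\ln\frac1\delta,\qquad m=\Big\lceil\frac L{\ln 2L}\Big\rceil .$$

**Questions** a) Does MST allow a sequential $n$-agnostic algorithm with linear complexity? b) Is the problem ever harder under MST than under SST?

**Results** The answer to both is yes. Theorem 11 gives a deterministic $n$-agnostic algorithm that, under MST, outputs an $\epsilon$-maximum w.p. $\ge1-\delta$. It makes $\mathcal O(nL/\epsilon^2)$ comparisons in expectation, which is optimal even under SST with recall. It never makes more than $\mathcal O((n+m^3)L/\epsilon^2)$.

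Theorem 14 shows that the optimal high-probability complexity under MST is $\Theta((n+\min\{n,m\}^3)L/\epsilon^2)$. Hence the conclusion of Theorem 18 of Falahatgar et al. (2020) holds under MST whenever $L=\mathcal O(n^{1/3}\log n)$, and the comparison bound then holds on every run. For asymptotically larger $L$, no sequential algorithm achieves that conclusion under MST, even if it knows $n$.

**General Models** Our upper bound uses only the following consequence of MST:

$$\text{for every }\theta\in[\epsilon/2,\epsilon]:\qquad \tilde p_{x,y}>\theta\ \text{ and }\ \tilde p_{y,z}>\theta\ \implies\ \tilde p_{x,z}>\theta. \tag{1}$$

Condition (1) permits cycles among nearly tied candidates, so it does not even require weak stochastic transitivity.

**Outline** Section 2 presents the algorithm and its analysis, Section 3 the lower bound, and Section 4 open questions. All proofs are in the Appendix.

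## 2. Sequential Maximization under MST

### 2.1. Preliminaries

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and we make no attempt to optimize constants. Let

$$\delta_0=\delta^{11},\qquad U=L/\epsilon^2.$$

This section assumes only (1). By (1), the relation $\tilde p_{x,y}>\epsilon/2$ is a strict partial order, and $\succ$ now denotes a fixed linear extension of it.

By Hoeffding's inequality (Hoeffding, 1963), the mean of $N$ independent variables in $[0,1]$ deviates from its expectation by more than $d$ w.p. $\le2e^{-2Nd^2}$.

### 2.2. Why a fixed bar fails

Under SST, it is safe to replace the anchor by any better candidate. Under MST it is not. Let $a\succ b\succ r$, with $\tilde p_{a,b}=1/2$ and $\tilde p_{a,r}=\tilde p_{b,r}=s\ge0$. This model satisfies MST. If the arrival order is $r,a,b$ and the algorithm rejects $a$ but accepts $b$, then its output always loses to $a$. When $s$ lies at the decision boundary of a fixed test, this happens with constant probability.

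We therefore maintain a *bar* $\tau$ that a challenger's advantage must exceed, and raise it after every close decision. The bar also creeps upward with time, so that candidates who were once near it become cheap to reject. Since the bar must stay below $\epsilon$, the increments shrink and close decisions become expensive. The main task is to show that expensive interviews are rare.

### 2.3. Interview

The subroutine INTERVIEW may reject a candidate at any of several checkpoints, but accepts only at the last. This asymmetry comes from ASYMMETRIC-THRESHOLD of Falahatgar et al. (2020). Here the accuracy also improves from one checkpoint to the next, and there is a third verdict for close decisions. Let

$$d_j=\epsilon2^{-j},\qquad N_j=\Big\lceil\frac1{2d_j^2}\ln\frac{2^{16j+1}}{\delta_0}\Big\rceil .$$

**Algorithm 1** INTERVIEW

**inputs** candidate $c$, anchor $r$, bar $\tau$, accuracy $\eta$, time $t$

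1. Let $J$ be the least $j\ge1$ with $d_j\le\min(\eta,\epsilon t^{-1/8})$.
2. For each checkpoint $j=1,\dots,J$:
   - Compare $c$ with $r$ a further $N_j$ times. Let $\hat s$ be the fraction of these comparisons won by $c$, minus $1/2$.
   - If $\hat s+d_j\le\tau$, **return** DISMISS.
3. If $\hat s-d_J>\tau$, **return** REPLACE. Otherwise **return** CLOSE.

Let $s=\tilde p_{c,r}$. Checkpoint $j$ *errs* if it is executed and $|\hat s-s|>d_j$. An interview is *accurate* if none of its checkpoints errs.

**Lemma 1.** *For any inputs:*

*(a) Checkpoint $j$ errs w.p. $\le\delta_02^{-16j}$. Hence the interview is inaccurate w.p. $\le\delta_0$, and checkpoint $J$ errs w.p. $\le\delta_0/t^2$.*

*(b) If the interview is accurate and returns DISMISS, then $s\le\tau$.*

*(c) If checkpoint $J$ does not err, then REPLACE implies $s>\tau$, and CLOSE implies $\tau-2\eta<s\le\tau+2\eta$.*

### 2.4. Rising-Bar

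For $\mu\ge1$ let $f_\mu(i)=\mu^{1/8}(\mu+i)^{-9/8}$, so that $\sum_{i\ge1}f_\mu(i)\le8$. Define the decreasing sequences

$$\beta_t=\frac\epsilon{100}\big(f_1(t)+f_{m^2}(t)\big),\qquad \eta_k=\frac\epsilon{100}\big(f_1(k)+f_m(k)\big).$$

The terms $f_1$ give the bound in expectation. The other two terms serve the high-probability bound.

**Algorithm 2** RISING-BAR

**inputs** stream $c_0,c_1,\dots$, bias $\epsilon$, uncertainty $\delta$

1. $r\leftarrow c_0$, $\ \tau\leftarrow\epsilon/2$, $\ k\leftarrow1$.
2. For $t=1,2,\dots$, while candidates remain:
   - Run INTERVIEW$(c_t,r,\tau,\eta_k,t)$.
   - If the verdict is REPLACE, set $r\leftarrow c_t$.
   - If the verdict is REPLACE or CLOSE, set $\tau\leftarrow\tau+2\eta_k$ and then $k\leftarrow k+1$.
   - Set $\tau\leftarrow\tau+\beta_t$.
3. **return** $r$.

**Cap.** If a comparison in interview $t$ would bring the total above $C_0(t+m^3)U$, stop and return $r$. The absolute constant $C_0$ is fixed in the proof of Theorem 11.

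Summable accuracy schedules appear in median elimination (Even-Dar et al., 2006). Jin et al. (2021) deal with near-threshold arms by randomizing the threshold, and Assadi & Wang (2020) use a budget that grows with each arrival.

Until Theorem 11 we analyze the algorithm *without* the cap. Let $r_t,\tau_t,k_t$ be the values at the start of interview $t$, with $t=n$ denoting the final values, and let $s_t=\tilde p_{c_t,r_t}$. The bar rises by at most $(16+32)\epsilon/100$ in total, so $\tau_t\in[\epsilon/2,\epsilon]$ always.

Let $G$ be the event that no interview errs at its checkpoint $J$. By Lemma 1,

$$\Pr(G^c)\le\sum_{t\ge1}\delta_0/t^2\le2\delta_0. \tag{2}$$

#### 2.4.1. Reduction to Records

The *threats* at time $t$ are the candidates, seen or unseen, who beat the anchor by more than the bar. Define

$$A_t=\{x:\tilde p_{x,r_t}>\tau_t\},\qquad B_t=A_1\cap\dots\cap A_t .$$

If $A_n$ is empty, the output is an $\epsilon$-maximum. We first show that no new threats appear.

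**Lemma 2.** *On $G$, if $u\le t$ and $\tilde p_{x,r_t}>\tau_u$, then $x\in A_u$. In particular, $A_t=B_t$ for all $t$.*

Under MST, a better candidate need not do better against the anchor. We therefore rank candidates by an order that changes with time. Let $\theta_t=\tau_t+2\eta_{k_t}$. The *key* of $x$ at time $t$ is $\tilde p_{x,r_t}$ if this is at most $\theta_t$, and $+\infty$ otherwise. Write $x\sqsupset_ty$ if $x$ has the larger key, or if the keys are equal and $x\succ y$. This total order is determined before $c_t$ arrives.

**Lemma 3.** *If interview $t$ is accurate, then $x\sqsupset_tc_t$ for every $x\in A_{t+1}$.*

Thus, whatever its verdict, an accurate interview removes all threats ranked at or below the interviewee. The next lemma combines these changing orders into one sequence of independent labels, where a smaller label is stronger. Flags account for the interviews that may be inaccurate.

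**Lemma 4.** *On an enlarged probability space, the times $t=1,\dots,n-1$ can be given labels $Y_t$ and flags with the following properties. Each label is uniform on $(0,1)$, each time is flagged w.p. $\delta_0$, and all labels and flags are mutually independent. Moreover, with*

$$w_u=\min\{Y_v:v<u,\ v\text{ unflagged}\},\qquad\min\emptyset=1,$$

*if $u\le t$ and $c_t\in B_u$, then $Y_t<w_u$.*

#### 2.4.2. Correctness Proof

Under SST, only the wrongful rejection of the best candidate is harmful. Under MST any wrongly rejected candidate may beat the output, and a union bound over all of them would cost a factor $\log n$. We instead use a leave-one-out argument, in the spirit of backwards analysis (Seidel, 1993). A dismissal changes the state exactly as skipping the candidate would. By Lemma 4, a skipped candidate remains a threat to the end with probability only $\mathcal O(1/n)$.

**Lemma 5.** *Without the cap, RISING-BAR outputs an $\epsilon$-maximum w.p. $\ge1-4\delta_0$.*

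#### 2.4.3. Query Analysis

Define the *lifetime*

$$\ell_t=\max\{u\le t:Y_t<w_u\}\ge1,$$

and call $t$ a *record* if $\ell_t=t$.

**Proof Sketch** If $t$ is not a record, then $c_t$ stopped being a threat by time $\ell_t+1$. Every later rise of the bar adds to the margin by which it can be dismissed. Only about a $1/u$ fraction of the lifetimes reach $u$, and a candidate with lifetime $u\le t/4$ costs $\mathcal O(u^{3/8}U)$. Summing over dyadic $u$ gives $\mathcal O(U)$ per candidate. The most expensive interviews are those of records and near-records. In the critical range of $n$ there are $\mathcal O(m)$ of them with high probability, and each costs about $m^2U$.

**Formal Proof** We start with two facts about independent labels.

**Lemma 6.** *There is a random variable $\Lambda\ge1$, with $\Pr(\Lambda>\lambda)\le3e^{-\lambda}$ for all $\lambda\ge1$, such that for all integers $a,T\ge1$,*

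$$\#\{t\le T:\ell_t\ge2^a\}\le16\Lambda aT/2^a .$$

Let $\rho=\lceil12L^{1/8}\rceil$. Call $t$ a *near-record* if $t<16\rho$ or $t-\ell_t\le t/(8\rho)$. Every record is a near-record.

**Lemma 7.** *There is an event $F$, with $\Pr(F^c)\le e^{-10}\delta+2\delta_0$, on which the number of near-records $t\le L^{10}$ is $\lesssim m$.*

An executed checkpoint $j\ge2$ is *wasted* if checkpoint $j-1$ erred. All other executed checkpoints are *useful*. Let $h_t=2^j$, where $j$ is the last useful checkpoint of interview $t$. Since $N_j\lesssim4^j(1+j/L)U$, the useful checkpoints of this interview take $\lesssim\phi_tU$ comparisons, where

$$\phi_t=h_t^2\Big(1+\frac{\ln h_t}L\Big)\lesssim h_t^3 .$$

The next lemma bounds $h_t$ in terms of the labels.

**Lemma 8.** *On $G$, for all $t\le T\le n-1$:*

*(a) $h_t\le2\max(t^{1/8},\epsilon/\eta_{k_t})$.*

*(b) If $\ell_t\le t-2$, then $h_t\le4\epsilon\big/\sum_{v=\ell_t+1}^{t-1}\beta_v$.*

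*(c) $k_t\le2R_T+2$, where $R_T$ is the number of records up to time $T$.*

We can now bound the useful and the wasted comparisons.

**Lemma 9.** *For all $T\le n-1$, we have $\sum_{t\le T}\phi_t\lesssim\Lambda^5T$ on $G$, and $\sum_{t\le T}\phi_t\lesssim T+m^3$ on $G\cap F\cap\{\Lambda\le11L\}$.*

**Lemma 10.** *The wasted checkpoints take $\lesssim nU$ comparisons in expectation. W.p. $\ge1-2\delta_0$, simultaneously for all $T$, those in the first $T$ interviews take $\lesssim TU$ comparisons.*

Together, these lemmas give our main theorem.

**Theorem 11.** *Under MST, or only condition (1), the $n$-agnostic algorithm RISING-BAR with the cap*

*(i) outputs an $\epsilon$-maximum w.p. $\ge1-\delta$;*

*(ii) uses $\mathcal O(\frac n{\epsilon^2}\ln\frac1\delta)$ comparisons in expectation;*

*(iii) uses $\mathcal O(\frac{T+m^3}{\epsilon^2}\ln\frac1\delta)$ comparisons in its first $T$ interviews, for every $T$ and on every run.*

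## 3. Lower Bound

Let $Q(n,\epsilon,\delta)$ be the least $Q$ for which some sequential algorithm has the following guarantee: on every MST model with $n$ candidates, w.p. $\ge1-\delta$ it uses at most $Q$ comparisons and outputs an $\epsilon$-maximum. The algorithm may be randomized and may know $n$. The arrival order is still uniformly random.

The linear term follows from a standard change of measure (Mannor & Tsitsiklis, 2004). We include the proof for completeness.

**Lemma 12.** *Any algorithm, sequential or not, that outputs an $\epsilon$-maximum w.p. $\ge1-\delta$ on all SST models uses $\Omega(nU)$ comparisons in expectation when all candidates are tied.*

The cubic term comes from repeating the example of Section 2.2. Before replacing its anchor, an algorithm must rule out that the previously rejected candidate did as well against the anchor as the current one does. We present $K$ challengers whose advantage grows by $4\epsilon/K$ after every short interview and stays unchanged after every long one. An algorithm with a small budget must eventually replace its anchor, but it never has enough evidence to do so safely.

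**Lemma 13.** *If $K$ is an integer with $8\le K\le n-1$ and $(K+1)\ln n+(K+2)\ln4\le L/2$, then $Q(n,\epsilon,\delta)\ge K^3U/600$.*

**Theorem 14.** *For all $n\ge2$ and $\epsilon,\delta\in(0,1/4)$,*

$$Q(n,\epsilon,\delta)=\Theta\left(\frac{n+\min\{n,m\}^3}{\epsilon^2}\ln\frac1\delta\right).$$

*For $n\ge m$, this is attained by the $n$-agnostic algorithm RISING-BAR.*

## 4. Conclusion and Future Work

With random arrivals, moderate transitivity suffices for sequential $n$-agnostic maximization at the optimal expected cost. For high-probability guarantees there is an additional cubic term, which matters only for extremely small $\delta$ and cannot be avoided.

When $n<m$, roughly $\delta<n^{-n}$, our matching upper bound uses the value of $n$. The exact $n$-agnostic high-probability complexity in that range remains open. It would also be interesting to know how the cubic term decreases when several candidates may be kept on hold.

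## A. Sequential Maximization under MST

### A.1. Proof of Lemma 1

The first bound in (a) is Hoeffding's inequality. The other two follow by summing over $j$ and from $2^J\ge t^{1/8}$.

For (b), the dismissing checkpoint gives $s\le\hat s+d_j\le\tau$.

For (c), REPLACE gives $s\ge\hat s-d_J>\tau$. CLOSE gives $\tau-d_J<\hat s\le\tau+d_J$, and the claim follows from $|\hat s-s|\le d_J\le\eta$. ∎

### A.2. Proof of Lemma 2

On $G$, Lemma 1(c) shows that a replacement at a time $v\in[u,t)$ satisfies $\tilde p_{r_{v+1},r_v}>\tau_v\ge\tau_u$. Apply (1) with $\theta=\tau_u$ to these replacements, from the last to the first. This gives $\tilde p_{x,r_u}>\tau_u$. Since $\tau_t\ge\tau_u$, it follows that $A_t\subseteq A_u$. ∎

### A.3. Proof of Lemma 3

Let $x\in A_{t+1}$. We consider the three verdicts.

*DISMISS.* The anchor is unchanged and $s_t\le\tau_t<\tilde p_{x,r_t}$. So $x$ has a larger key than $c_t$.

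*CLOSE.* The anchor is unchanged and $s_t\le\theta_t\le\tau_{t+1}<\tilde p_{x,r_t}$. So $x$ has an infinite key and $c_t$ has a finite one.

*REPLACE.* Here $s_t>\tau_t$ and $\tilde p_{x,c_t}>\tau_{t+1}\ge\theta_t$. In particular $x\succ c_t$, so it suffices to show that the key of $x$ is at least that of $c_t$. If $s_t>\theta_t$, then (1) with $\theta=\theta_t$ shows that the key of $x$ is infinite. If $s_t\le\theta_t$, then (1) gives $\tilde p_{x,r_t}>\theta$ for every $\theta\in[\tau_t,s_t)$, and hence $\tilde p_{x,r_t}\ge s_t$. ∎

### A.4. Proof of Lemma 4

*Construction.* Independently of the run, draw a pool of $n-1$ independent uniform numbers in $(0,1)$. They are almost surely distinct.

Just before $c_t$ arrives, let $S_t$ be the set of the $n-t$ unseen candidates. The *depth* of $x\in S_t$ is the largest $u\le t$ with $x\in B_u$, or $0$ if there is none. List $S_t$ by decreasing depth, and within equal depths put $x$ before $y$ if $x\sqsupset_ty$. Assign the $n-t$ unused pool numbers to this list in increasing order. Let $Y_t$ be the number held by $c_t$, and mark it as used. The remaining numbers are reassigned at the next time.

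Given the pool, the past and $c_t$, interview $t$ is inaccurate with some probability $\alpha\le\delta_0$. Flag $t$ if the interview is inaccurate. Otherwise flag it w.p. $(\delta_0-\alpha)/(1-\alpha)$, using a fresh coin.

*Distribution.* Condition on the pool and the past, including earlier flags. The assignment at time $t$ is then fixed and $c_t$ is uniform in $S_t$, so $Y_t$ is uniform over the unused numbers. Conditioned further on $c_t$, time $t$ is flagged with probability exactly $\delta_0$. By the chain rule, given the pool, the labels are a uniformly random arrangement of it, and the flags are i.i.d. and independent of this arrangement. This is the claimed joint distribution.

*Invariant.* We show by induction on $t$ that, for each $u\le t$, every member of $B_u\cap S_t$ holds a number below $w_u$ at time $t$. These candidates form an initial segment of the list. So it is enough to exhibit $|B_u\cap S_t|$ unused numbers below $w_u$.

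The case $t=1$ holds because $w_1=1$. Assume the invariant at time $t$.

For $u\le t$, the members of $B_u\cap S_{t+1}$ held distinct numbers below $w_u$ at time $t$, and these numbers are still unused.

For $u=t+1$, the members of $B_{t+1}\cap S_{t+1}\subseteq B_t$ held distinct numbers below $w_t$, also still unused. If $t$ is flagged, then $w_{t+1}=w_t$ and we are done. Otherwise interview $t$ was accurate. At time $t$, each such member $x$ had the maximal depth $t$, and $x\sqsupset_tc_t$ by Lemma 3. So $x$ preceded $c_t$ in the list, and its number is below $\min(w_t,Y_t)=w_{t+1}$.

Applying the invariant to $c_t$ proves the lemma. ∎

### A.5. Proof of Lemma 5

Suppose that $G$ holds and the output is not an $\epsilon$-maximum. Then some $c_i$ lies in $A_n=B_n$, and $i\ge1$ because $c_0\notin A_1$. Interview $i$ did not return REPLACE, since the anchor is never a threat. It did not return CLOSE, since Lemma 1(c) would then give $c_i\notin A_{i+1}$. Hence the event

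$$E_i=\{c_i\in B_n\text{ and interview }i\text{ returns DISMISS}\}$$

occurs. On $E_i$ we have $s_i>\tau_i$, so interview $i$ is inaccurate by Lemma 1(b).

Fix $i$. Define the *skipping run* to be the same algorithm, except that at time $i$ it takes the verdict DISMISS without looking at $c_i$. Let it use the same arrival order as the real run, and the same randomness in all other interviews. Let $H_i$ be the event that, in the skipping run, $c_i$ is a threat at the start of each of its $n-2$ interviews and at the end.

On $E_i$ the two runs have the same states, so $H_i$ occurs. Given the arrival order and the interviews before time $i$, the comparisons in the real interview $i$ are independent of the skipping run. Lemma 1(a) therefore gives

$$\Pr(E_i)\le\delta_0\Pr(H_i).$$

Now view the skipping run as a run on the uniformly random order

$$c_0,\dots,c_{i-1},c_{i+1},\dots,c_{n-1},c_i,$$

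stopped when the last candidate arrives. It differs from an ordinary run only in its deterministic time parameters. The proof of Lemma 4 uses just three facts about the algorithm: the threats and the order $\sqsupset$ are determined before each arrival, each interview is inaccurate with conditional probability at most $\delta_0$, and Lemma 3 holds. All three remain true here.

Thus, with the labels of the skipping run, $H_i$ implies $Y_{n-1}<w_{n-1}$. Hence

$$\Pr(H_i)\le\int_0^1\big(1-(1-\delta_0)y\big)^{n-2}dy\le\frac2{n-1}.$$

By (2), the error probability is at most $\Pr(G^c)+\sum_{i=1}^{n-1}\Pr(E_i)\le4\delta_0$. ∎

### A.6. Proof of Lemma 6

In this proof and the next, extend the labels and flags to infinite i.i.d. sequences. For $1\le a<b$ let

$$M_{a,b}=\#\{t\in[2^a,2^b):Y_t<w_{2^a}\},\qquad \Lambda=\max\Big(1,\ \sup_{1\le a<b}\frac{M_{a,b}}{8a2^{b-a}}\Big).$$

Since $w_u$ is nonincreasing, $M_{a,b}$ counts the times $t<2^b$ with $\ell_t\ge2^a$. Choosing $b$ with $T<2^b\le2T$ gives the stated bound on the count, which is zero if $b\le a$.

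Fix $\lambda\ge1$. For $u\ge2$ and $y>0$,

$$\Pr(w_u>y)\le e^{-(1-\delta_0)y(u-1)}\le e^{-yu/4}.$$

So $w_{2^a}\le4\lambda a/2^a$ except w.p. $e^{-\lambda a}$. Given such a value of $w_{2^a}$, the variable $M_{a,b}$ is binomial with mean at most $\nu=4\lambda a2^{b-a}$. By the Chernoff bound, it exceeds $2\nu$ w.p. $\le e^{-\nu/3}\le e^{-\lambda a2^{b-a}}$. Since $a2^i\ge a+i$,

$$\Pr(\Lambda>\lambda)\le\sum_{a\ge1}\sum_{i\ge0}e^{-\lambda a2^i}\le\frac{e^{-\lambda}}{(1-e^{-\lambda})^2}\le3e^{-\lambda}.\qquad∎$$

### A.7. Proof of Lemma 7

Let $u_0=\rho$ and $u_{a+1}=u_a+\lfloor u_a/\rho\rfloor$. Then

$$u_{a+1}-u_a\ge\frac{u_a}{2\rho},\qquad u_{a+2}-u_a\le\frac{3u_a}\rho .$$

The number $I$ of indices $a$ with $u_a\le L^{10}$ therefore satisfies $I\lesssim\rho\ln2L$. For these indices define

$$Z_a=\#\Big\{t\in[u_a,u_{a+2}):Y_t<\min_{v<u_a}Y_v\Big\}.$$

*Reduction to the $Z_a$.* Since $L\le1/(e\delta)$, the probability that some time up to $L^{10}$ is flagged is at most $L^{10}\delta_0\le e^{-10}\delta$. Suppose none is. Let $t\in[16\rho,L^{10}]$ be a near-record, and choose $a$ with $t\in[u_{a+1},u_{a+2})$. As $t<4u_a$,

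$$t-\ell_t\le\frac t{8\rho}<\frac{u_a}{2\rho}\le u_{a+1}-u_a.$$

So $\ell_t\ge u_a$, and $t$ is counted by $Z_a$. The number of near-records up to $L^{10}$ is then at most $16\rho+\sum_aZ_a$.

*One window.* For $z\ge1$, the event $Z_a\ge z$ says that the $z$ smallest of the first $u_{a+2}-1$ labels all occur in the window $[u_a,u_{a+2})$. Hence

$$\Pr(Z_a\ge z)\le\Big(\frac{u_{a+2}-u_a}{u_{a+2}-1}\Big)^z\le(3/\rho)^z,\qquad\text{so}\qquad \mathbb E\big[(\rho/6)^{Z_a}\big]\le\sum_{z\ge0}2^{-z}=2 .$$

*Independence.* The relative ranks $\#\{v\le t:Y_v\le Y_t\}$, for $t\ge1$, are mutually independent (Rényi, 1962). Insert the labels one by one into a sorted list. The relative ranks of the times in $[u_a,u_{a+2})$ determine which positions these times occupy at the end of the window, and $Z_a$ is the length of the initial run of such positions. So $Z_a$ is a function of the relative ranks in its window. Windows whose indices have the same parity are disjoint, and the corresponding $Z_a$ are therefore independent.

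*Conclusion.* By Markov's inequality, the sum of the $Z_a$ over either parity reaches $z$ w.p. $\le2^I(\rho/6)^{-z}$. This equals $\delta_0$ for

$$z=\frac{I\ln2+11L}{\ln(\rho/6)}\lesssim\rho+m\lesssim m,$$

where we used $\ln(\rho/6)\ge\frac18\ln2L$. Let $F$ be the event that no time up to $L^{10}$ is flagged and both sums are below $z$. ∎

### A.8. Proof of Lemma 8

(a) We have $h_t\le2^J$, and the bound follows from the minimality of $J$.

(b) Let $u=\ell_t+1$ and $g=\sum_{v=u}^{t-1}\beta_v$. If $s_t>\tau_u$, then Lemmas 2 and 4 give $Y_t<w_u$, contradicting the definition of $\ell_t$. So $s_t\le\tau_u\le\tau_t-g$.

Write $h_t=2^j$. If $j=1$, the claim holds because $g<\epsilon$. Otherwise checkpoint $j-1$ neither erred nor dismissed, so

$$s_t>\tau_t-2d_{j-1}=\tau_t-4\epsilon/h_t.$$

Hence $g<4\epsilon/h_t$.

(c) Let $v<v'\le T$ be consecutive times at which the verdict is not DISMISS. By Lemma 1(c), and since $\eta_k$ decreases,

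$$s_{v'}>\tau_{v'}-2\eta_{k_{v'}}\ge\tau_v+2\eta_{k_v}-2\eta_{k_{v'}}\ge\tau_v .$$

Lemmas 2 and 4 give $Y_{v'}<w_v$. So the time with the smallest label in $[v,v']$ is a record. Each record lies in at most two such intervals. Hence at most $2R_T+1$ of the first $T$ verdicts differ from DISMISS. ∎

### A.9. Proof of Lemma 9

We work on $G$, and all sums are over $t\le T$. Call $t$ *routine* if $\ell_t\le t/4$, and *exceptional* otherwise.

*Routine times.* Let $\mu\in\{1,m^2\}$, let $t\ge4\mu$ be routine, and put $u=\max(\ell_t,\mu)\le t/4$. Then

$$\sum_{v=\ell_t+1}^{t-1}\beta_v\ge\frac\epsilon{100}\sum_{v=u+1}^{2u}f_\mu(v)\gtrsim\epsilon(\mu/u)^{1/8}.$$

So Lemma 8(b) gives $\phi_t\lesssim(u/\mu)^{3/8}$. Every routine time is at least $4$, so the case $\mu=1$ also shows that $\phi_t\lesssim t^{3/8}$ for all routine $t$.

The routine times $t<4\mu$ thus contribute $\lesssim\mu^{11/8}$. Those with $t\ge4\mu$ and $\ell_t<2\mu$ contribute $\lesssim T$. Group the rest by $\ell_t\in[2^a,2^{a+1})$, where $2^a>\mu$, and apply Lemma 6:

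$$\sum_{\text{routine}}\phi_t\lesssim\mu^{11/8}+T+\sum_{2^a>\mu}\frac{\Lambda aT}{2^a}\Big(\frac{2^a}\mu\Big)^{3/8}\lesssim\mu^{11/8}+T+\Lambda T\,\frac{\ln2\mu}\mu . \tag{3}$$

*Exceptional times.* For $a\ge1$, an exceptional $t\in[2^{a+2},2^{a+3})$ has $\ell_t\ge2^a$. By Lemma 6 there are $\lesssim\Lambda a$ such times. So the number $D\ge1$ of exceptional times up to $T$ satisfies

$$D\lesssim\Lambda\ln^2(2T). \tag{4}$$

Records are exceptional, so Lemma 8(c) gives $k_t\lesssim D$. Lemma 8(a) then gives $h_t\lesssim T^{1/8}+D^{9/8}$. Therefore

$$\sum_{\text{exceptional}}\phi_t\lesssim D\big(T^{3/8}+D^{27/8}\big)\lesssim\Lambda^5\sqrt T . \tag{5}$$

Inequality (3) with $\mu=1$, together with (5), proves the first claim.

*The second claim.* Assume also that $F$ holds and $\Lambda\le11L$. Since $L\ln(2m^2)\lesssim m^2$, inequality (3) with $\mu=m^2$ bounds the routine contribution by $\mathcal O(m^3+T)$. If $T>L^{10}$, then (5) is $\lesssim T$ and we are done.

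So let $T\le L^{10}$. If $t$ is not a near-record, then $t-1-\ell_t\ge t/(16\rho)\ge1$. Hence

$$\sum_{v=\ell_t+1}^{t-1}\beta_v\ge\frac{t\beta_t}{16\rho}\gtrsim\frac{\epsilon t^{-1/8}}\rho,$$

and Lemma 8(b) gives $h_t\lesssim\rho T^{1/8}$. By (4), the exceptional times that are not near-records contribute

$$\lesssim D\rho^3T^{3/8}\lesssim L^{11/8}\ln^2(2L)\,T^{3/8}\le T+\big(L^{11/8}\ln^2(2L)\big)^{8/5}\lesssim T+m^3 .$$

Finally, there are $\lesssim m$ near-records by Lemma 7. So $R_T\lesssim m$, whence $k_t\lesssim m$ and $\eta_{k_t}\ge\frac\epsilon{100}f_m(k_t)\gtrsim\epsilon/m$. Lemma 8(a) gives $h_t\lesssim m+T^{1/8}$. As $T\le L^{10}$, we have $\ln h_t\lesssim L$ and therefore $\phi_t\lesssim h_t^2$. The near-records thus contribute

$$\lesssim m\big(m^2+T^{1/4}\big)\lesssim m^3+T.\qquad∎$$

### A.10. Proof of Lemma 10

Let $W_tU$ be the number of comparisons in the wasted checkpoints of interview $t$, with $W_t=0$ for $t\ge n$. Since $N_{j+1}\lesssim8^jU$,

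$$W_t\lesssim\sum_{j\ge1}8^j\,\mathbf 1\{\text{checkpoint }j\text{ of interview }t\text{ errs}\}.$$

Minkowski's inequality and Lemma 1(a) give an absolute constant $\kappa$ such that $\mathbb E[W_t^2\mid\text{past}]\le\kappa^2\delta_0$. In particular $\mathbb E[W_t\mid\text{past}]\le\kappa$, which proves the first claim.

The martingale sum $\sum_{t\le2^b}(W_t-\mathbb E[W_t\mid\text{past}])$ has variance at most $\kappa^2\delta_02^b$. By Chebyshev's inequality,

$$\Pr\Big(\sum_{t\le2^b}W_t>2\kappa2^b\Big)\le\delta_02^{-b}.$$

Sum over $b\ge0$, and round $T$ up to a power of two. ∎

### A.11. Proof of Theorem 11

By Lemma 6, $\Pr(\Lambda>11L)\le3\delta_0$. Combine this with (2) and Lemmas 7, 9 and 10. Except w.p. $9\delta_0+e^{-10}\delta$, the uncapped algorithm uses at most $C_0(T+m^3)U$ comparisons in its first $T$ interviews, simultaneously for all $T$, where $C_0$ is an absolute constant. Use this constant in the cap.

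Claim (iii) holds by construction. On the event above, the cap is never triggered. By Lemma 5, the capped algorithm therefore errs w.p. at most $13\delta_0+e^{-10}\delta<\delta$. This proves (i).

For (ii), on $G$ bound the capped run by the uncapped run, and on $G^c$ bound it by the cap. By (2) and Lemmas 9 and 10, the expected number of comparisons is

$$\lesssim\big(n\,\mathbb E[\Lambda^5]+n+\delta_0(n+m^3)\big)U\lesssim nU.$$

Here $\mathbb E[\Lambda^5]\lesssim1$ by Lemma 6, and $\delta_0m^3\lesssim1$. ∎

## B. Lower Bound

### B.1. Proof of Lemma 12

Consider the model in which all candidates are tied. We may assume that the expected number of comparisons is finite. At least $n-1$ candidates are each output w.p. $\le1/2$. Let $x$ be one of them, and let $V_x$ be the number of comparisons that involve $x$.

Change the model by setting $\tilde p_{x,y}=3\epsilon/2$ for all $y\ne x$. The new model satisfies SST, and $x$ is its only $\epsilon$-maximum. Write $\mathrm{kl}$ for the Bernoulli relative entropy. The chain rule and the data-processing inequality (as in Kaufmann et al., 2016, Lemma 1) give

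$$\mathbb E[V_x]\;\mathrm{kl}\big(\tfrac12,\tfrac12+\tfrac{3\epsilon}2\big)\ge\mathrm{kl}\big(\tfrac12,1-\delta\big)=\tfrac12\ln\frac1{4\delta(1-\delta)}\gtrsim L,$$

where the expectation is under the tied model. The relative entropy on the left equals $-\frac12\ln(1-9\epsilon^2)\lesssim\epsilon^2$, so $\mathbb E[V_x]\gtrsim U$. Sum over $x$, noting that each comparison is counted at most twice. ∎

### B.2. Proof of Lemma 13

Take an algorithm with the guarantee that defines $Q=Q(n,\epsilon,\delta)$. Stop it if it attempts more than $Q$ comparisons. It still errs w.p. $\le\delta$. We regard a stopped algorithm as keeping its anchor in all later interviews, with no comparisons.

Let $\Delta=4\epsilon/K\le\epsilon/2$. Call an interview *short* if it has at most $2Q/K$ comparisons, and *long* otherwise. Fewer than $K/2$ interviews are long.

*An auxiliary game.* Fix distinct candidates $z_0,\dots,z_K$ and present them to the algorithm in this order. In interview 1, answer with fair coins and set $s_1=0$. Let $r$ be the candidate kept and $x_1$ the candidate discarded. For $i\ge2$ write $x_i=z_i$. In interview $i$, let $x_i$ win each comparison against $r$ independently w.p. $\frac12+s_i$, where

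$$s_i=\begin{cases}s_{i-1}+\Delta&\text{if interview }i-1\text{ was short},\\ s_{i-1}&\text{if it was long}.\end{cases}$$

End the game after the first interview $i\ge2$ in which the algorithm keeps $x_i$ or $s_i>\epsilon$.

If the game reaches interview $K$, then more than $K/2-1\ge K/4$ earlier interviews were short, so $s_K>\epsilon$. The game therefore ends at some $i\le K$, and $s_i\le\epsilon+\Delta<3/8$.

The *pattern* of a play consists of the identity of $r$, the final index $i$, which of interviews $1,\dots,i-1$ were short, and whether $x_i$ was kept. There are at most $4\sum_{i=2}^K2^{i-1}<2^{K+2}$ patterns. Fix one that has probability at least $2^{-K-2}$. It determines $r,x_1,\dots,x_i$ and $s_1,\dots,s_i$.

Let $P$ be the law of the first $i$ interviews when these biases are fixed in advance. Let $E$ be the event that the algorithm's choices and interview lengths follow the pattern. Each transcript in $E$ has the same probability under $P$ as in the game, so

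$$P(E)\ge2^{-K-2}. \tag{6}$$

*A family of MST models.* Take numbers $\sigma_1,\dots,\sigma_i\in[0,1/2]$ and an ordering of $x_1,\dots,x_i$ in which $x_a\succ x_b$ implies $\sigma_a\ge\sigma_b$. Rank these candidates first, then $r$, and then all other candidates in any order. Set $\tilde p_{x_a,r}=\sigma_a$. In every other pair, let the higher-ranked candidate always win.

The MST inequality is trivial except for triples $x_a\succ x_b\succ r$, where it reads $\sigma_a\ge\sigma_b$. So the model satisfies MST. Its only possible $\epsilon$-maxima are the top candidate and $r$.

*A model on which $E$ forces an error.* There are two cases.

1. In the pattern, $r$ is kept and $s_i>\epsilon$. Take $\sigma_a=s_a$ for all $a$, and $x_i\succ\dots\succ x_1$. The only $\epsilon$-maximum is $x_i$, which is discarded on $E$.
2. In the pattern, $x_i$ is kept. Take $\sigma_{i-1}=s_i$ and $\sigma_a=s_a$ for $a\ne i-1$. Use the ordering $x_{i-1}\succ x_i\succ x_{i-2}\succ\dots\succ x_1$. The only possible $\epsilon$-maxima are $x_{i-1}$ and $r$, and both are discarded on $E$.

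Let $P'$ be the law of the run in the chosen model, conditioned on the first arrivals being $z_0,\dots,z_K$. This condition has probability at least $n^{-K-1}$, and the algorithm errs on $E$. Therefore

$$P'(E)\le\delta n^{K+1}. \tag{7}$$

*Change of measure.* We have $P'(E)=P(E)$ unless we are in case 2 and interview $i-1$ is short in the pattern. In that situation, draw a separate infinite sequence of outcomes for each interview in advance. The biases relevant to $E$ differ only in sequence $i-1$, and $E$ depends on that sequence only through its first $N=\lfloor2Q/K\rfloor$ entries.

These entries have mean $p'=\frac12+s_i\in[\frac12,\frac78]$ under $P'$, and mean $p'-\Delta$ under $P$. Under $P'$, their likelihood ratio $dP/dP'$ has second moment

$$\Big(1+\frac{\Delta^2}{p'(1-p')}\Big)^N\le\exp\Big(\frac{64}7\cdot\frac{16\epsilon^2}{K^2}\cdot\frac{2Q}K\Big)\le\exp\Big(\frac{300\,Q\epsilon^2}{K^3}\Big).$$

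By the Cauchy–Schwarz inequality, in all cases

$$P(E)^2\le P'(E)\exp\big(300\,Q\epsilon^2/K^3\big).$$

Substituting (6) and (7) and taking logarithms,

$$\frac{300\,Q\epsilon^2}{K^3}\ge L-(K+1)\ln n-(K+2)\ln4\ge\frac L2.\qquad∎$$

### B.3. Proof of Theorem 14

*Lower bound.* Apply Lemma 12 to an algorithm stopped after $Q$ comparisons. This gives $Q\gtrsim nU$, which suffices if $n\ge m^3$ or $\min\{n,m\}<800$.

Otherwise let $K=\lfloor\min\{n,m\}/100\rfloor\ge8$. Since $m\le2L/\ln2L\le2L$,

$$\ln n<3\ln m\le3\ln2L\le6L/m .$$

Hence

$$(K+1)\ln n+(K+2)\ln4\le3K\ln n\le18KL/m<L/2.$$

Lemma 13 now gives $Q\gtrsim\min\{n,m\}^3U$.

*Upper bound.* For $n\ge m$, use Theorem 11.

For $n<m$, run RISING-BAR without the cap, with $\beta_t=0$ and $\eta_k=\epsilon/(4n)$. The bar still stays in $[\epsilon/2,\epsilon]$, so the proofs of Lemmas 1–5 apply unchanged. The output is therefore an $\epsilon$-maximum w.p. $\ge1-4\delta_0\ge1-\delta$.

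Every interview has $2^J\le8n$. Since $n<m\le2L$, it takes $\lesssim n^2(1+\ln(8n)/L)U\lesssim n^2U$ comparisons. The total is $\mathcal O(n^3U)$. ∎
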